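# Sharp Sparsity Thresholds for Unconditional Quantile Regression with Unrestricted Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much sparsity the unconditional quantile regression needs when no eigenvalue conditions are imposed on the dictionaries. Suppose that the outcome logit or the treatment score is exactly $s$-sparse in a dictionary of $p$ terms, with $s\log(pN)=o(N)$. Suppose also that the conditional outcome distribution or the log treatment density has $r$ bounded derivatives in the treatment. Under a bounded score and regularity in the outcome level, the numerator of the unconditional quantile partial effect can be estimated at the rate $N^{-1/2}+(s\log(pN)/N)^{1-1/(2r)}$. The sparse function need not be the smooth one. For $s\ge2$ and $p\ge\max\{N^\nu,s^{2+\nu}\}$ with $\nu>0$, we construct a bounded dictionary for which this rate cannot be improved, even if both functions are sparse and smooth. In this range, the worst-case threshold for root-$N$ estimation is $s\log p\asymp N^{(r-1)/(2r-1)}$, which is below the familiar $N^{1/2}$ for every $r$. We also obtain the minimax rate for the partial effect itself.

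**Keywords:** average derivative, debiased machine learning, minimax lower bound, unconditional quantile partial effect

## 1 Introduction

Policy analysts often ask how the quantiles of an outcome $Y$ would move if a treatment $X_1$ were raised slightly for everyone. A credible answer controls for many attributes $W$ and lets the treatment interact flexibly with them. In practice, this is done by selecting a few terms from a large dictionary of transformations of $X=(X_1,W)$. This paper asks what sparsity in such a dictionary can deliver.

Our parameter is the unconditional quantile partial effect (UQPE) of Firpo, Fortin, and Lemieux (2009). Write $m(x,q)=P(Y\le q\mid X=x)$ and $\partial=\partial/\partial x_1$. Let $q_\tau$ and $f_Y$ be the $\tau$-th quantile and the density of $Y$. We work with their representation
$$
UQPE(\tau)=-\frac{\theta(\tau)}{f_Y(q_\tau)},\qquad \theta(\tau)=E[\partial m(X,q_\tau)].
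$$

Sasaki, Ura, and Zhang (2022, henceforth SUZ) develop high-dimensional inference for this parameter. They combine a sparse logit model for $m$ with a sparse linear model for the score $\omega=\partial\log f$, where $f$ is the density of $X_1$ given $W$. Their root-$N$ test of no effect requires, roughly, $s\log p\ll N^{1/2}$ for both models. For the UQPE, a footnote in their Section 3.2 calculates that a sparsity of about $N^{3/5}$ is tolerable with debiasing, against $N^{1/5}$ without it. Their theory assumes bounds on the sparse eigenvalues of both the dictionary and its derivative. These bounds exclude dictionaries that resolve the treatment ever more finely.

We show that the eigenvalue conditions cannot be dropped for free, and we find the exact price. In the exactly sparse model with a bounded score of Section 3, and in the range of $(s,p)$ in Assumption 3, the minimax rate for $\theta$ under the least favorable dictionary is
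$$
N^{-1/2}+\left(\frac{s\log p}{N}\right)^{1-\frac1{2r}}. \tag{1}
$$
Here $s$ is the *smaller* of the sparsity levels of $m$ and $\omega$, and $r$ is the *larger* of the numbers of bounded $x_1$-derivatives of $m$ and $\log f$. The table gives the largest admissible order of $s\log p$. Its second row takes $f_Y$ twice differentiable and omits logarithms.

| | $r=1$ | $r=2$ | $r=3$ | general $r$ | $r\to\infty$ |
|---|---|---|---|---|---|
| $\theta$ at rate $N^{-1/2}$ | $1$ | $N^{1/3}$ | $N^{2/5}$ | $N^{\frac{r-1}{2r-1}}$ | $N^{1/2}$ |
| UQPE at rate $N^{-2/5}$ | $N^{1/5}$ | $N^{7/15}$ | $N^{13/25}$ | $N^{\frac{6r-5}{10r-5}}$ | $N^{3/5}$ |

The two exponents in the footnote of SUZ are thus the endpoints of a family of sharp thresholds.

For intuition, let $\delta=(s\log p/N)^{1/2}$. A sparse perturbation of amplitude $c\delta$ cannot be detected. If it enters both nuisance functions and oscillates in the treatment at frequency $\kappa$, it moves $\theta$ by about $\kappa\delta^2$. A bound on $r$ derivatives permits $\kappa\asymp\delta^{-1/r}$, which gives (1). The converse is less evident, because the sparse function may be rough and the smooth function may be impossible to estimate.

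The known benchmark has exponent one in place of $1-1/(2r)$. For a regression coefficient, see Cai and Guo (2017), Javanmard and Montanari (2018), and Bradic, Fan, and Zhu (2022). Bradic et al. (2019) treat approximate sparsity. Gu et al. (2026), Gu (2026), and Hu and Simchi-Levi (2026) establish the remainder $\delta^2$ for general, correctly specified learner classes in the partially linear model. For average derivatives, Hirshberg and Wager (2018) and Rothenhäusler and Yu (2019) reach the $N^{1/2}$ threshold under conditions on the design. Oscillating functions are known to violate the continuity conditions used in debiasing derivatives (e.g., Aradillas Fernandez et al., 2026). To our knowledge, the resulting minimax rate (1) is new. Kato and Sasaki (2026) obtain a root-$N$ rate for the UQPE in a different model, the linear quantile regression.

Our proofs borrow several ideas. The balancing weights follow Athey, Imbens, and Wager (2018), Hirshberg and Wager (2018), and Gu et al. (2026). Calibrating outcome-side weights on a separate sample is due to Wang and Shah (2024) and Gu (2026). Smoothing a fit before differentiating it appears in Klyne and Shah (2023). The lower bound uses the standard mixture over sparse supports, as in Cai and Guo (2017). We add the least favorable design of Section 4 and a calibration that combines the sparsity of one nuisance function with the smoothness of the other.

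**Notations.** $\Lambda$ is the logistic CDF and $\lambda=\Lambda'$. We write $\|\cdot\|$ for the $L^2(P)$ norm, $\|\cdot\|_\Upsilon$ for the supremum over $\tau\in\Upsilon$, and $\|\cdot\|_0$ for the number of nonzero entries. Positive constants $c,C,C_0$ depend only on the fixed constants of Section 3. Every $O_P$ statement is uniform over the model and over dictionaries. Expectations treat estimated functions as fixed.

## 2 Robust Score and Estimation for $UQPE(\tau)$

This section constructs the estimator from $N$ i.i.d. observations. Its inputs come from Assumptions 1 and 2 below. The functions $m$ and $\log f$ have $k_b$ and $k_h$ derivatives in $x_1$ bounded by $L$. The logit of $m$ and the score $\omega$ have sparsity $s_b$ and $s_h$ in dictionaries $b$ and $h$. Define
$$
s=\min\{s_b,s_h\},\quad r=\max\{k_b,k_h\},\quad
\delta=\sqrt{\frac{s\log(pN)}{N}},\quad R_N=\delta^{2-1/r}.
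$$
We first estimate $\vartheta(q)=E[\partial m(X,q)]$ on an interval $\mathcal Q$ of outcome levels.

### 2.1 Balancing with Finite Differences

Consider the score $\partial\hat m-a(1\{Y\le q\}-\hat m)$, for which SUZ take $a=\hat\omega$. Its bias is $E[\partial\phi+a\phi]$, where $\phi=\hat m-m$. One would like to choose $a$ to remove this bias for all plausible $\phi$. Without an eigenvalue condition, however, $\partial\phi$ can be large when $\phi$ is small, so its sample average is noisy. We replace it by a finite difference.

Let $c_0,\dots,c_{r-1}$ solve $\sum_jc_jj^i=1\{i=1\}$ for $i=0,\dots,r-1$, with $0^0=1$. For $\eta\ne0$, put
$$
D_\eta g(x)=\frac1\eta\sum_{j=0}^{r-1}c_j\,g(x_1+j\eta,w).
$$
In particular, $D_\eta=0$ when $r=1$. Let $\eta_*=\delta^{1/r}$.

### 2.2 Estimation Procedure

Split the sample into three folds of size $n=\lfloor N/3\rfloor$, with averages $\mathbb E_1,\mathbb E_2,\mathbb E_3$. Let $C_0$ be a sufficiently large constant. Minimizations are carried out to within $1/N$. If a step is infeasible, set $\hat\vartheta=0$.

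**Case A: $s_b\le s_h$.** Set $D=D_{\eta_*}$ if $k_h\ge k_b$, and $D=D_{1/N}$ otherwise. Let $\mathcal F$ consist of the functions $g=\Lambda(b^\top\beta)$ with $\|\beta\|_0\le s$ and continuous derivatives $|\partial^jg|\le L$ for $1\le j\le k_b$.

1. For $q\in\mathcal Q$, let $\mathcal C_q$ contain the $g\in\mathcal F$ whose loss $\mathbb E_1(1\{Y\le q\}-g(X))^2$ is within $C_0\delta^2$ of the infimum over $\mathcal F$. Choose $\hat m$ with $\hat m(\cdot,q)\in\mathcal C_q$ for all $q$, such that $\hat m$ and $\partial\hat m$ are $L$-Lipschitz in $q$.
2. Let $\Phi=\{\hat m(\cdot,q)-g:g\in\mathcal C_q,\ q\in\mathcal Q\}$. Choose weights $a_i\in[-L,L]$ to minimize
$$\sup_{\phi\in\Phi}\big|\mathbb E_3[a_i\phi(X_i)+D\phi(X_i)]\big|. \tag{2}$$
3. Set $\hat\vartheta(q)=\mathbb E_3\big[\partial\hat m(X_i,q)-a_i(1\{Y_i\le q\}-\hat m(X_i,q))\big]$.

**Case B: $s_h<s_b$.** Set $D=D_{\eta_*}$ if $k_b\ge k_h$, and $D=D_{1/N}$ otherwise. We work on unit intervals of the treatment, where the conditional density is bounded above and below.

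Fix a smooth $\chi:\mathbb R\to[0,1]$ supported in $[1/8,7/8]$, with $\chi(t)+\chi(t+1/2)=1$ for $t\in[0,1/2]$. Take one of the grids $\mathbb Z$ and $\mathbb Z+1/2$. Let $S$ be the largest grid point not exceeding $X_1$, and put $T=X_1-S$ and $Z=(S,W)$. Let $\mathcal H$ consist of the functions $g=h^\top\rho$ with $\|\rho\|_0\le s$ and continuous derivatives $|\partial^jg|\le L$ for $0\le j<k_h$. Let $\Pi$ be the set of densities on $[0,1]$ of the form
$$\pi(t\mid Z)\propto\exp\int_0^tg(S+u,W)\,du,\qquad g\in\mathcal H.$$
Integrals in $t$ below are over $[0,1]$.

1. Let $\mathcal C$ contain the $\pi\in\Pi$ whose loss $\mathbb E_1[\int\pi(t\mid Z)^2dt-2\pi(T\mid Z)]$ is within $C_0\delta^2$ of the infimum. Choose $\hat\pi\in\mathcal C$ and put $\hat\omega=\partial\hat\pi/\hat\pi$.
2. For $\Delta\in\mathcal C-\hat\pi$, compute
$$\hat\Gamma(\Delta,q)=\mathbb E_2\left[\chi(T)1\{Y\le q\}\,\frac{\hat\omega\Delta-D\Delta}{\hat\pi}(T,Z)\right].$$
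3. Choose functions $a_i(t,q)$, bounded by $C_0$ and $C_0$-Lipschitz in $q$, to minimize
$$\sup_{q\in\mathcal Q,\ \Delta\in\mathcal C-\hat\pi}\left|\mathbb E_3\int a_i(t,q)\Delta(t,Z_i)\,dt-\hat\Gamma(\Delta,q)\right|. \tag{3}$$
4. Compute
$$\hat\vartheta^{\circ}(q)=\mathbb E_3\left[a_i(T_i,q)-\int a_i(t,q)\hat\pi(t\mid Z_i)\,dt-\hat\omega(T_i,Z_i)\chi(T_i)1\{Y_i\le q\}\right].$$

Let $\hat\vartheta$ be the sum of $\hat\vartheta^\circ$ over the two grids.

In both cases, let $\hat q_\tau$ be the sample quantile projected onto $\mathcal Q$, and set
$$\hat\theta(\tau)=\hat\vartheta(\hat q_\tau),\qquad \widehat{UQPE}(\tau)=-\hat\theta(\tau)/\hat f_Y(\hat q_\tau).$$
When $f_Y$ has $\gamma$ derivatives, $\hat f_Y$ uses a compactly supported kernel of order $\gamma$ and of bounded variation, with bandwidth $h_1=(\log N/N)^{1/(2\gamma+1)}$.

## 3 Asymptotic Theory

Fix a nondegenerate closed interval $\Upsilon\subset(0,1)$, integers $k_b,k_h,\gamma\ge1$, and a constant $L$. Let $\mathcal Q=[-B,B]$ for a fixed $B\ge3+\max_{\tau\in\Upsilon}|\Lambda^{-1}(\tau)|$. The sparsity levels, $p$, the dictionaries, and the dimension of $W$ may depend on $N$.

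**Assumption 1.** The following derivatives exist and are continuous in the variable of differentiation, and the bounds hold for all $x$.

1. (Treatment) $f(\cdot\mid w)$ is positive on $\mathbb R$, and $|\partial^j\log f|\le L$ for $1\le j\le k_h$.
2. (Outcome) For $q\in\mathcal Q$, $|\partial^jm|\le L$ for $1\le j\le k_b$. Both $m$ and $\partial m$ are $L$-Lipschitz in $q\in\mathcal Q$.
3. (Density) On $\mathcal Q$, $f_Y\ge1/L$ and $|f_Y^{(j)}|\le L$ for $0\le j\le\gamma$. Also, $|q_\tau|\le B-1$ for $\tau\in\Upsilon$.

**Assumption 2.** The dictionaries $b$ and $h$ are known and have at most $p$ measurable terms each.

1. (Outcome sparsity) $m(x,q)=\Lambda(b(x)^\top\beta_q)$ with $\|\beta_q\|_0\le s_b$ for each $q\in\mathcal Q$.
2. (Score sparsity) $\omega(x)=h(x)^\top\rho$ with $\|\rho\|_0\le s_h$.
3. (Consistency) $\delta\to0$.

Setting $s_b=\infty$ or $s_h=\infty$ means that the corresponding part is dropped. Let $\mathcal P$ be the set of distributions satisfying Assumptions 1 and 2.

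The distribution of $W$ is unrestricted, the support of $\beta_q$ may vary with $q$, and no Gram matrix is constrained. On the other hand, we require exact sparsity and a uniformly bounded score, whereas SUZ allow approximation errors. The two models are therefore not nested.

The lower bounds need one more condition.

**Assumption 3.** $s\ge2$, $p\ge\max\{N^\nu,s^{2+\nu}\}$ for a fixed $\nu>0$, and $L$ exceeds a constant that depends only on $(\Upsilon,B,r,\gamma)$.

### 3.1 Estimating $\theta$ and Testing $UQPE(\tau)=0,\ \forall\tau\in\Upsilon$

**Theorem 1.**

(i) *Under Assumptions 1 and 2, $\|\hat\theta-\theta\|_\Upsilon=O_P(N^{-1/2}+R_N)$.*

(ii) *Under Assumptions 2.3 and 3, there are dictionaries $b=h$, with terms bounded by one, such that*
$$\liminf_{N\to\infty}\ \inf_{\tilde\theta}\ \sup_{P\in\mathcal P}P\big(\|\tilde\theta-\theta\|_\Upsilon\ge c(N^{-1/2}+R_N)\big)>0,$$
*where the infimum is over all estimators.*

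(iii) *In the setting of (ii), there is $P_0\in\mathcal P$ under which $Y$ is independent of $X$ and the following holds. Every test with asymptotic level $\alpha$ at $P_0$ has power at most $\alpha+o(1)$ against some $P\in\mathcal P$ with $\inf_{\tau\in\Upsilon}UQPE(\tau)\ge cR_N$.*

Under Assumption 3, root-$N$ estimation is thus possible for all dictionaries if and only if
$$s\log p=O\big(N^{(r-1)/(2r-1)}\big).$$
For example, take $r=2$, $s_b=s_h\asymp N^{0.4}$, and $p=N$. Both functions satisfy the usual sparsity condition, but the minimax rate is $N^{-0.45}$ up to logarithms.

When $r=1$, two nonzero coefficients per function already rule out the root-$N$ rate. In Case A with $r=1$, the weights $a_i=0$ minimize (2). The plug-in estimator is then rate optimal, and no debiasing improves its worst-case rate.

### 3.2 Estimation and Confidence Bands for $\{UQPE(\tau):\tau\in\Upsilon\}$

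Let $\psi_N=(\log N/N)^{\gamma/(2\gamma+1)}$ be the uniform rate for the outcome density.

**Theorem 2.**

(i) *Under Assumptions 1 and 2, $\|\widehat{UQPE}-UQPE\|_\Upsilon=O_P(\psi_N+R_N)$.*

(ii) *In the setting of Theorem 1(ii),*
$$\liminf_{N\to\infty}\ \inf_{\tilde U}\ \sup_{P\in\mathcal P}P\big(\|\tilde U-UQPE\|_\Upsilon\ge c(\psi_N+R_N)\big)>0.$$

(iii) *In the same setting, let a band cover the UQPE curve with probability at least $1-\alpha-o(1)$ uniformly over $\mathcal P$. With $P_0$-probability at least $1-2\alpha-o(1)$, its width is at least $cR_N$ at every $\tau\in\Upsilon$.*

Under Assumption 3, the rate $\psi_N$ is therefore attainable for all dictionaries if and only if
$$s\log p=O\Big(N\,(\log N/N)^{\frac{2r\gamma}{(2r-1)(2\gamma+1)}}\Big).$$
Taking $\gamma=2$ gives the second row of the table in Section 1.

### 3.3 The Role of the Eigenvalue Condition

For $\bar\kappa\ge2$, possibly diverging, and $b$ differentiable in $x_1$, let $\mathcal P(\bar\kappa)$ contain the $P\in\mathcal P$ for which $|b(x)^\top\beta_q|\le L$ for all $x$ and $q\in\mathcal Q$, and
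$$\|\partial b^\top\beta\|\le\bar\kappa\,\|b^\top\beta\|\quad\text{whenever }\|\beta\|_0\le2s. \tag{4}$$
Assumption 2.2 of SUZ implies (4) with bounded $\bar\kappa$, so our lower bounds do not contradict their theorems.

**Theorem 3.** *Suppose $s_b\le s_h$ and $k_b\ge2$. Theorems 1 and 2 hold with $\mathcal P$ replaced by $\mathcal P(\bar\kappa)$ and $R_N$ replaced by*
$$\delta^2\min\{\bar\kappa,\ \delta^{-1/r}\},$$
*where the estimator is modified as in Appendix D.*

The constant in (4) thus multiplies the effective sparsity until smoothness takes over. With bounded $\bar\kappa$ and $\gamma=2$, the thresholds are $N^{1/2}$ for $\theta$ and, up to logarithms, $N^{3/5}$ for the UQPE.

## 4 A Least Favorable Design

This section presents the example behind the lower bounds. Let
$$J=s-1,\qquad d=\left\lfloor\frac{p-2}{J}\right\rfloor,\qquad \varepsilon^2=\frac{J\log(d/J)}{98N},\qquad 1\le\kappa\le\varepsilon^{-1/r}.$$
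The controls are $W=(G,U_1,\dots,U_d)$, where $G\in\{1,\dots,J\}$ is a group label and the $U_j$ are angles. With $v(x_1)=\tanh(x_1/2)$, both dictionaries consist of
$$1,\qquad v(X_1),\qquad 1\{G=g\}\sin(U_j-\kappa X_1)\quad(g\le J,\ j\le d). \tag{5}$$

For $\mathbf j=(j_1,\dots,j_J)\in\{1,\dots,d\}^J$, define $P_{\mathbf j}$ as follows. Draw independently two standard logistic variables $X_1$ and $\xi$, a uniform label $G$, and an angle $V$ with density $e^{\varepsilon\cos u}/(2\pi I)$ on $[0,2\pi)$, where $I$ is the normalizing constant. Set
$$U_{j_G}=\kappa X_1+V\pmod{2\pi},\qquad Y=\xi-\varepsilon\sin V.$$
The other angles are independent and uniform.

Under $P_0$, the variables $X_1,G,U_1,\dots,U_d,Y$ are independent and all angles are uniform. The distribution of $(X_1,G,Y)$ is the same as under $P_{\mathbf j}$.

Under $P_{\mathbf j}$, the response oscillates in the treatment, and individuals sit slightly more often where it is rising. A shift in the treatment therefore raises the quantiles of $Y$. Yet $Y$ and $X_1$ are exactly independent, so the effect is visible only through the unknown angles $\mathbf j$.

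**Proposition 1.** *Under Assumptions 2.3 and 3, the following hold for large $N$.*

(a) *$\varepsilon\asymp\delta$, and $P_0$ and all $P_{\mathbf j}$ belong to $\mathcal P$, even with $s_b=s_h=s$ and $k_b=k_h=r$.*

(b) *Under $P_0$, $\theta=UQPE=0$. Under $P_{\mathbf j}$, both curves are free of $\mathbf j$, and $-\theta(\tau)$ and $UQPE(\tau)$ are at least $c\kappa\delta^2$ on $\Upsilon$.*

(c) *The total variation distance between $P_0^{N}$ and $d^{-J}\sum_{\mathbf j}P_{\mathbf j}^{N}$ tends to zero.*

## 5 Conclusion

The UQPE differentiates a high-dimensional regression, and sparsity alone does not control that derivative. In the exactly sparse model with a bounded score, and under Assumption 3, the worst-case cost of the controls is $(s\log p/N)^{1-1/(2r)}$. One sparse nuisance function and one smooth nuisance function suffice to attain this rate, whether or not they are the same function.

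Our estimators serve to show that the lower bounds are sharp. They use the constants of the model and search over supports. We do not claim that they are adaptive or computable in polynomial time, and we do not derive their limit distributions.

## Appendix A: Auxiliary Results

All function classes below are separable and all selections are made with slack, so we suppress measurability details.

**Finite differences.** Taylor's theorem, the identity $\sum_jc_j=0$, and a change of variables give, respectively,
$$
\begin{aligned}
&|D_\eta g-\partial g|(x)\le C|\eta|^{r-1}\sup_{|u|\le r|\eta|}|\partial^rg(x_1+u,w)|,\\
&|D_\eta g|\le C\sup|\partial g|,\qquad \int\tilde g\,D_\eta g\,dx_1=-\int g\,D_{-\eta}\tilde g\,dx_1.
\end{aligned} \tag{6}
$$
We take $N$ large enough that $1/N\le\eta_*\le1/(8r)$. Note that $\delta/\eta_*=\eta_*^{r-1}=R_N/\delta$ and $1/N\le\delta^2\le R_N$.

**Small classes.** Call a class *small* if it is uniformly bounded by $C$ and, for every probability measure $Q$ and $u\in(0,1]$, its $L^2(Q)$ covering number at radius $u$ is at most $(CpN/u)^{Cs}$.

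Each of $\mathcal F$ and $\mathcal H$ is bounded and lies in a union of at most $p^s$ VC-subgraph classes of index at most $s+2$. Both are therefore small (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Lemmas 2.6.15 and 2.6.18). The indicators $1\{Y\le q\}$ are small, as is any bounded family that is $C$-Lipschitz in $q\in\mathcal Q$.

Smallness is preserved by sums and products. Since $Q$ is arbitrary, it is also preserved by shifts and, by Jensen's inequality, by integrating out a coordinate over $[0,1]$. If $\pi,\tilde\pi\in\Pi$ are generated by $g,\tilde g\in\mathcal H$, then $|\pi-\tilde\pi|\le C\int_0^1|g-\tilde g|(S+u,W)\,du$. Hence $\Pi$ is small.

Finally, $D$ maps a small class with $|\partial g|\le C$ to a small class. The image is bounded by (6). A cover of the shifted functions at radius $u/(CN)$ gives a cover of the image at radius $u$.

**Lemma 1.** *For a small class and any fold $j$, with probability at least $1-C/N$, every $g$ in the class satisfies*
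$$|(\mathbb E_j-E)g|\le C\delta(\|g\|+\delta).$$

*Proof.* For $\delta\le\sigma\le C$, let $\Xi_\sigma=\sup_{\|g\|\le\sigma}|(\mathbb E_j-E)g|$. The maximal inequality of Chernozhukov, Chetverikov, and Kato (2014, Corollary 5.1) gives
$$E\,\Xi_\sigma\le C\left\{\sigma\sqrt{\frac{s\log(CpN/\sigma)}{n}}+\frac{s\log(CpN/\sigma)}{n}\right\}\le C(\sigma\delta+\delta^2).$$
By Talagrand's inequality (Bousquet, 2002), $\Xi_\sigma\le2E\,\Xi_\sigma+C(\sigma\sqrt{x/n}+x/n)$ with probability at least $1-e^{-x}$. Take $x=2\log N$ and a union bound over the $O(\log N)$ values $\sigma=2^i\delta$. ∎

**Lemma 2.** *Let $\zeta_1,\dots,\zeta_n$ be independent random functions on $\mathcal Q$. Suppose either that all are bounded by $C$ and $C$-Lipschitz, or that $\zeta_i(q)=a_i1\{Y_i\le q\}$ for independent pairs $(a_i,Y_i)$ with $|a_i|\le C$. Then*
$$E\sup_{q\in\mathcal Q}\Big|n^{-1}\sum_i(\zeta_i-E\zeta_i)(q)\Big|\le Cn^{-1/2}.$$

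*Proof.* In the first case, the centered average $\bar\zeta$ satisfies $\sup|\bar\zeta|\le|\bar\zeta(0)|+\int_{\mathcal Q}|\bar\zeta'|$. Both $\bar\zeta(0)$ and, for almost every $q$, $\bar\zeta'(q)$ have second moment at most $C/n$. In the second case, symmetrize and sort the $Y_i$. The supremum is then bounded by a maximum of partial sums of $\pm a_i/n$ with independent signs, and Doob's inequality applies. ∎

## Appendix B: Proofs of the Upper Bounds

We first show that $\sup_{q\in\mathcal Q}|\hat\vartheta(q)-\vartheta(q)|=O_P(N^{-1/2}+R_N)$. Bounds derived from Lemma 1 hold outside an event of probability $O(1/N)$.

### B.1 Case A

*Step 1: localization.* Write $m_q=m(\cdot,q)\in\mathcal F$. The difference between the squared losses of $g$ and $m_q$ has mean $\|g-m_q\|^2$ and absolute value at most $2|g-m_q|$. These differences form a small class. By Lemma 1, their $\mathbb E_1$-average is at least $\|g-m_q\|^2/2-C\delta^2$ for all $g$ and $q$.

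For large $C_0$, it follows that $m_q\in\mathcal C_q$ and that $\|g-m_q\|\le C\delta$ for all $g\in\mathcal C_q$. Thus $m$ is a feasible choice of $\hat m$. Every $\phi\in\Phi$ has $\|\phi\|\le C\delta$, and $\phi_q=\hat m(\cdot,q)-m_q$ belongs to $\Phi$.

*Step 2: differencing.* We claim that, for $\phi\in\Phi$,
$$\|D\phi\|\le CR_N/\delta,\qquad |E[\partial\phi-D\phi]|\le CR_N. \tag{7}$$
The bound on the score gives $f(x_1+u\mid w)\le e^{L|u|}f(x_1\mid w)$. Bounded shifts thus change the $L^2$ norm by at most a constant factor, so
$$\|D_{\eta_*}\phi\|\le C\delta/\eta_*=CR_N/\delta. \tag{8}$$

Suppose $k_h\ge k_b$. Then (8) is the first claim. Moreover, $|\partial^rf(x_1+u\mid w)|\le Cf(x_1\mid w)$ for $|u|\le1$. Since $f$ and $\partial f$ are integrable in $x_1$, $f$ vanishes at infinity. Integration by parts and (6) give
$$|E[\partial\phi-D\phi]|=\Big|E\int\phi\,(D_{-\eta_*}f-\partial f)\,dx_1\Big|\le C\eta_*^{r-1}E|\phi|\le CR_N.$$

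Suppose instead $k_b>k_h$. Then $r\ge2$ and $|\partial^r\phi|\le2L$. By (6), $|D\phi-\partial\phi|\le C/N$ and $|\partial\phi-D_{\eta_*}\phi|\le CR_N/\delta$. Together with (8), this proves (7).

*Step 3: balance.* Integration by parts gives $E[\omega\phi+D\phi]=E[D\phi-\partial\phi]$. Apply Lemma 1 to the small class $\{\omega\phi+D\phi:\phi\in\mathcal F-\mathcal F\}$ and use (7). The feasible weights $a_i=\omega(X_i)$ make (2) at most $CR_N$. The chosen weights do so as well.

*Step 4: expansion.* We have the identity
$$
\begin{aligned}
\hat\vartheta(q)-\vartheta(q)={}&\mathbb E_3[a_i\phi_q+D\phi_q]+E[\partial\phi_q-D\phi_q]\\
&+(\mathbb E_3-E)[\partial\hat m(\cdot,q)-D\phi_q]-\mathbb E_3[a_i(1\{Y_i\le q\}-m_q(X_i))].
\end{aligned}
$$
The first two terms are at most $CR_N$ in absolute value, uniformly in $q$. Given fold 1, the summands of the third term are independent. They are bounded and Lipschitz in $q$ by (6). For the fourth term, condition on fold 1 and on the $X_i$ of fold 3, which fixes the weights. By Lemma 2, the last two terms are $O_P(N^{-1/2})$ uniformly in $q$.

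### B.2 Case B

Fix a grid. Put $M(t,Z,q)=\chi(t)m((S+t,W),q)$ and $\vartheta^\circ(q)=E[\partial M(T,Z,q)]$. As functions of $X_1$, the cutoffs $\chi(T)$ for the two grids are smooth and sum to one. The two versions of $\vartheta^\circ$ therefore sum to $\vartheta$, and it suffices to treat one grid.

*Step 1: localization.* The true density $\pi_0$ of $T$ given $Z$ lies in $\Pi$. Every member of $\Pi$ lies between $e^{-L}$ and $e^L$ and has $k_h$ bounded derivatives. In particular, $\|\Delta\|^2\asymp E\int\Delta^2dt$.

The difference between the losses of $\pi$ and $\pi_0$ has mean $E\int(\pi-\pi_0)^2dt$ and $L^2$ norm at most $C\|\pi-\pi_0\|$. As in Case A, Lemma 1 shows that $\pi_0\in\mathcal C$ and that $\|\Delta\|\le C\delta$ for all $\Delta\in\mathcal C-\hat\pi$. From now on, condition on fold 1, and write $\Delta_0=\pi_0-\hat\pi$.

*Step 2: the correction term.* Define
$$A=\partial M+\hat\omega M,\qquad \Gamma(\Delta,q)=E\int\Delta A\,dt.$$
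The function $A$ is bounded and Lipschitz in $q$. Since $\int\hat\pi A\,dt=\int\partial(\hat\pi M)\,dt=0$,
$$\Gamma(\Delta_0,q)=\vartheta^\circ(q)+E[\hat\omega\,\chi(T)1\{Y\le q\}]. \tag{9}$$

*Step 3: differencing.* We claim that, for $\Delta\in\mathcal C-\hat\pi$ and $q\in\mathcal Q$,
$$\|\chi D\Delta\|\le CR_N/\delta,\qquad \Big|E\int(M\,D\Delta+\Delta\,\partial M)\,dt\Big|\le CR_N. \tag{10}$$
All shifts of the support of $\chi$ that occur here stay in $[0,1]$. Hence $\|\chi D_{\eta_*}\Delta\|\le C\delta/\eta_*$.

If $k_b\ge k_h$, this is the first claim. By (6), the integral in the second claim equals $\int\Delta(\partial M-D_{-\eta_*}M)\,dt$. As $M$ has $r$ bounded derivatives, its expectation is at most $C\delta\eta_*^{r-1}=CR_N$ in absolute value.

If $k_h>k_b$, then $\Delta$ has $r\ge2$ bounded derivatives. On the support of $\chi$, (6) gives $|D\Delta-\partial\Delta|\le C/N$ and $|\partial\Delta-D_{\eta_*}\Delta|\le CR_N/\delta$. Since $\int\partial(M\Delta)\,dt=0$, both claims follow.

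*Step 4: calibration.* The mean of $\hat\Gamma(\Delta,q)$ is
$$E\int M(\hat\omega\Delta-D\Delta)\frac{\pi_0}{\hat\pi}\,dt.$$
By the Cauchy–Schwarz inequality and (10), replacing $\pi_0/\hat\pi$ by one changes this by at most $C(R_N/\delta)\|\Delta_0\|\le CR_N$. By (10) again, the result is within $CR_N$ of $\Gamma(\Delta,q)$. The summands of $\hat\Gamma$ form a small class with $L^2$ norms at most $CR_N/\delta$. Lemma 1 therefore yields
$$\sup_{\Delta,q}|\hat\Gamma(\Delta,q)-\Gamma(\Delta,q)|\le CR_N. \tag{11}$$

Lemma 1 also gives $\sup_{\Delta,q}|\mathbb E_3\int\Delta A\,dt-\Gamma(\Delta,q)|\le C\delta^2$. For large $C_0$, the choice $a_i(t,q)=A(t,Z_i,q)$ is feasible, and it makes (3) at most $CR_N$. The chosen functions do so as well. Taking $\Delta=\Delta_0$ and using (11), we obtain
$$\sup_q\Big|\mathbb E_3\int a_i\Delta_0\,dt-\Gamma(\Delta_0,q)\Big|\le CR_N. \tag{12}$$

*Step 5: expansion.* By (9),
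$$
\begin{aligned}
\hat\vartheta^\circ(q)-\vartheta^\circ(q)={}&\Big\{\mathbb E_3\int a_i\Delta_0\,dt-\Gamma(\Delta_0,q)\Big\}
+\mathbb E_3\Big[a_i(T_i,q)-\int a_i\pi_0\,dt\Big]\\
&-(\mathbb E_3-E)[\hat\omega\,\chi(T)1\{Y\le q\}].
\end{aligned}
$$
The first term is bounded by (12). The functions $a_i$ depend on fold 3 only through the $Z_i$. Given folds 1 and 2 and these $Z_i$, the $T_i$ are independent with densities $\pi_0(\cdot\mid Z_i)$. Lemma 2 thus makes the second term $O_P(N^{-1/2})$ uniformly in $q$. It gives the same bound for the third term.

### B.3 Proofs of Theorems 1(i) and 2(i)

The Dvoretzky–Kiefer–Wolfowitz inequality and Assumption 1.3 give $\sup_{\tau\in\Upsilon}|\hat q_\tau-q_\tau|=O_P(N^{-1/2})$. Since $\vartheta$ is $L$-Lipschitz, Theorem 1(i) follows from B.1 and B.2.

On $[-B+1/2,B-1/2]$, the bias of $\hat f_Y$ is $O(h_1^\gamma)$. Translates of the kernel form a VC-type class, so the maximal inequality used in Lemma 1 bounds the uniform stochastic error by $O_P(\sqrt{\log N/(Nh_1)})$. Both terms have order $\psi_N$. Since $f_Y$ is Lipschitz, $f_Y\ge1/L$, and $|\theta|\le L$, Theorem 2(i) follows. ∎

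## Appendix C: Proofs of the Lower Bounds

### C.1 Proof of Proposition 1

(a) For large $N$, $d/J\ge p/(2s^2)\ge p^{\nu/(2+\nu)}/2\to\infty$. Hence $\log(d/J)\asymp\log(pN)$ and $\varepsilon\asymp\delta$. We may assume $\varepsilon\le1/4$. The dictionary (5) has $2+Jd\le p$ terms.

Under $P_{\mathbf j}$, we have $f(x_1\mid w)\propto\lambda(x_1)\exp\{\varepsilon\cos(u_{j_g}-\kappa x_1)\}$. Therefore
$$m(x,q)=\Lambda\big(q+\varepsilon\sin(u_{j_g}-\kappa x_1)\big),\qquad \omega(x)=-v(x_1)+\varepsilon\kappa\sin(u_{j_g}-\kappa x_1).$$
Each uses at most $J+1=s$ terms. Because $\varepsilon\kappa^i\le1$ for $i\le r$, Assumptions 1.1 and 1.2 hold with $r$ derivatives. Assumption 1.3 holds because $f_Y(q)=E\lambda(q+\varepsilon\sin V)$ and $|q_\tau-\Lambda^{-1}(\tau)|\le\varepsilon$. Under $P_0$, $m(x,q)=F_Y(q)$ is an intercept-only logit and $\omega=-v$.

(b) The claim for $P_0$ is immediate. Under $P_{\mathbf j}$, integration by parts on the circle gives $Eg'(V)=\varepsilon E[g(V)\sin V]$ for smooth periodic $g$. Since $E\sin V=0$, for $q\in\mathcal Q$,
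$$
\begin{aligned}
-\vartheta(q)&=\kappa\,E\Big[\frac{d}{dV}\Lambda(q+\varepsilon\sin V)\Big]\\
&=\kappa\varepsilon\,E\big[\{\Lambda(q+\varepsilon\sin V)-\Lambda(q)\}\sin V\big]
\ \ge\ \kappa\varepsilon^2\lambda(B+1)\,E\sin^2V.
\end{aligned}
$$
This does not depend on $\mathbf j$. The bounds $E\sin^2V\ge e^{-2\varepsilon}/2$ and $f_Y\le1/4$ complete the argument.

(c) With $V_{\mathbf j}=U_{j_G}-\kappa X_1$, the likelihood ratio for one observation is
$$\ell_{\mathbf j}=\frac{dP_{\mathbf j}}{dP_0}=\frac{e^{\varepsilon\cos V_{\mathbf j}}}{I}\cdot\frac{\lambda(Y+\varepsilon\sin V_{\mathbf j})}{f_Y(Y)}.$$
Since $|(\log\lambda)'|\le1$, we have $|\log\ell_{\mathbf j}|\le4\varepsilon$. Hence $\sigma^2:=E_0(\ell_{\mathbf j}-1)^2\le49\varepsilon^2$.

Under $P_0$, given $(X_1,Y,G)$, the angle $V_{\mathbf j}$ is uniform modulo $2\pi$ and $\ell_{\mathbf j}$ has mean one. Two ratios $\ell_{\mathbf j}$ and $\ell_{\mathbf j'}$ are equal if $j_G=j'_G$ and conditionally independent otherwise. Thus
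$$E_0[\ell_{\mathbf j}\ell_{\mathbf j'}]=1+\sigma^2H/J,\qquad H=\#\{g:j_g=j'_g\}.$$
For independent uniform $\mathbf j$ and $\mathbf j'$, $H$ is binomial with parameters $(J,1/d)$. The second moment of the likelihood ratio of the mixture is therefore
$$E(1+\sigma^2H/J)^N\le\Big(1+\frac{e^{N\sigma^2/J}}{d}\Big)^J\le\exp\sqrt{J/d}\to1,$$
where we used $N\sigma^2/J\le\frac12\log(d/J)$. The chi-squared divergence tends to zero, and so does the total variation distance. ∎

### C.2 Proofs of Theorems 1(ii)–(iii) and 2(ii)–(iii)

Use the dictionary (5) with $\kappa=\varepsilon^{-1/r}$, so that $\kappa\delta^2\asymp R_N$. It suffices to prove each term of the estimation bounds separately and to use the larger one for each $N$.

*The term $R_N$.* By Proposition 1(c), the average power of any test over the $P_{\mathbf j}$ is at most its rejection probability under $P_0$ plus $o(1)$. With Proposition 1(b), this proves Theorem 1(iii).

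An estimator of either curve yields a test that selects the closer of its two possible values. Under some distribution in the family, its error is therefore at least $cR_N$ with probability at least $1/2-o(1)$.

A uniformly valid band covers the common curve of the $P_{\mathbf j}$ with probability at least $1-\alpha-o(1)$ under the mixture, and hence under $P_0$. Under $P_0$ it also covers zero with at least that probability. This proves Theorem 2(iii).

*The term $N^{-1/2}$.* Let $X$ be distributed as under $P_0$, and set $Y=\xi-\mu v(X_1)$ for $\mu\in[0,1]$. Then $m=\Lambda(q+\mu v)$, the distribution lies in $\mathcal P$, and
$$\theta(\tau)=\mu E[\lambda(q_\tau+\mu v(X_1))\,v'(X_1)]\ge c\mu.$$
Compare $\mu=0$ with $\mu=N^{-1/2}$. The log likelihood ratio of one observation is at most $N^{-1/2}$ in absolute value, so the Kullback–Leibler divergence between the samples is bounded. The error probabilities of any test then have a sum bounded away from zero (Tsybakov, 2009, Theorem 2.2). This completes Theorem 1(ii).

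*The term $\psi_N$.* Start from the distribution with $\mu=1$, and let $F_0$ be its outcome CDF. Fix a smooth $\varphi$ supported in $(-1,1)$ with $\varphi(0)=0$ and $\varphi'(0)=1$. Choose $K\asymp1/h_1$ points $y_i\in F_0^{-1}(\Upsilon)$ spaced $2h_1$ apart. For a small constant $c_*$, define
$$F_i(y)=F_0(y)+c_*h_1^{\gamma+1}\varphi\Big(\frac{y-y_i}{h_1}\Big),\qquad \alpha_i=F_0^{-1}\circ F_i,\qquad m_i(x,q)=\Lambda(\alpha_i(q)+v(x_1)).$$
The map $\alpha_i$ is the identity outside $[y_i-h_1,y_i+h_1]$. Inside, $\alpha_i(y)-y=O(c_*h_1^{\gamma+1})$ and $\alpha_i'(y)-1=O(c_*h_1^\gamma)$. For large $N$, $m_i$ thus defines a member of $\mathcal P$ with outcome CDF $F_i$.

Because $\alpha_i(F_i^{-1}(\tau))=F_0^{-1}(\tau)$, all $K+1$ distributions have the same $\theta(\tau)\ge c$. At $\tau=F_0(y_i)$, all have the quantile $y_i$. The density there is $F_0'(y_i)+c_*h_1^\gamma$ for distribution $i$ and $F_0'(y_i)$ for the others. The UQPE curves are therefore pairwise separated by at least $cc_*\psi_N$.

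The likelihood ratio of distribution $i$ to the base distribution is $\lambda(\alpha_i(Y)+v)\alpha_i'(Y)/\lambda(Y+v)$. It equals one outside an event of probability $O(h_1)$, and it is $1+O(c_*h_1^\gamma)$ on that event. The Kullback–Leibler divergence between the samples is thus at most
$$Cc_*^2Nh_1^{2\gamma+1}=Cc_*^2\log N\le\tfrac1{10}\log K$$
for small $c_*$. Under this divergence bound, every estimator errs by at least half the separation with probability bounded away from zero (Tsybakov, 2009, Theorem 2.5). This completes Theorem 2(ii). ∎

## Appendix D: Proof of Theorem 3

*Upper bounds.* If $\bar\kappa\ge\delta^{-1/r}$, use the original estimator. Otherwise, use Case A with $|b^\top\beta|\le L$ added to the definition of $\mathcal F$, and with $Dg(x)=N\{g(x_1+1/N,w)-g(x)\}$.

Let $\phi=\Lambda(b^\top\beta)-\Lambda(b^\top\tilde\beta)$ be a difference of two members of $\mathcal F$. Then
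$$\partial\phi=\lambda(b^\top\beta)\,\partial b^\top(\beta-\tilde\beta)+\{\lambda(b^\top\beta)-\lambda(b^\top\tilde\beta)\}\,\partial b^\top\tilde\beta.$$
The bound on the index gives $|\partial b^\top\tilde\beta|\le L/\lambda(L)$ and $|b^\top(\beta-\tilde\beta)|\le|\phi|/\lambda(L)$. By (4), $\|\partial\phi\|\le C\bar\kappa\|\phi\|$. Since $k_b\ge2$, we also have $|D\phi-\partial\phi|\le C/N$. Thus (7) holds with $\bar\kappa\delta^2$ in place of $R_N$, and the rest of B.1 and B.3 is unchanged.

*Lower bounds.* Use (5) with $\kappa=\min\{\bar\kappa/2,\varepsilon^{-1/r}\}$. All logit indices in Appendix C are bounded by $B+2$ on $\mathcal Q$, so only (4) needs checking.

Under the distribution of $X$ in $P_0$, the terms of (5) are orthogonal, and so are their derivatives. For each sine term, the norm of the derivative is $\kappa$ times the norm of the term. Also, $Ev'(X_1)^2=2/15<1/3=Ev(X_1)^2$. Hence $\|\partial b^\top\beta\|\le\kappa\|b^\top\beta\|$ for every $\beta$. This covers $P_0$ and the additional distributions in C.2.

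Under $P_{\mathbf j}$, the density of $X$ relative to $P_0$ lies between $e^{-2\varepsilon}$ and $e^{2\varepsilon}$. The same inequality then holds with the constant $e^{2\varepsilon}\kappa\le\bar\kappa$. Appendix C now applies with separation $\kappa\delta^2\asymp\delta^2\min\{\bar\kappa,\delta^{-1/r}\}$. ∎
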